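# Nonparametric Regression for Panel Data When a Positive Predictor Is Measured With Normal Error: Faster Rates Than Pooling or Averaging Under a Density Ratio Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Carroll (2000) compared two ways of using the waves of a panel when the predictor is measured with error: pool the waves, or average separate fits. We ask how much information both leave unused. We take a positive predictor, normal errors with known variance, and a regression function of Hölder smoothness $s$. The predictor density in wave $j$ is proportional to $x^{\alpha_j}e^{\beta_jx}f(x)$, with known density ratios and a possibly unknown baseline $f$. Let $q$ be the number of distinct values of $\alpha_j$ modulo one. Under a regularity condition on $f$ that gamma and lognormal densities satisfy, the pointwise minimax rate from $n$ clusters is $(\log n)^{-s\{1-1/(4q)\}}$. It is attained by a local polynomial estimator with a different kernel in each wave. No estimator based on the unlabeled pooled sample, and no fixed-weight average of bounded wave-specific estimators, improves on the single-wave rate $(\log n)^{-3s/4}$. Other members of a cluster can also act as extra waves: for a known jointly lognormal design with identical marginals, any nonzero correlation raises the minimax exponent from $3s/4$ to $s$.

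KEY WORDS: Clustered data; Deconvolution; Density ratio model; Errors in variables; Minimax rate; Müntz series; Panel data.

**Short title.** Combining Waves Under Measurement Error

## 1 INTRODUCTION

Lin and Carroll (2000) studied kernel regression for clusters of bounded size. In their "panel data" problem, all waves share one regression function, but each wave has its own predictor density. Without measurement error, pooling the waves is asymptotically equivalent to averaging wave-specific fits. With measurement error, the regression on the observed predictor varies from wave to wave. They treated this variation as a nuisance that inflates the variance of the pooled SIMEX estimator, and proposed averaging to remove it.

The variation also carries information, because each wave gives a differently weighted blurred image of the same function. This suggests a question. *Can the waves jointly resolve features of the regression function that neither pooling nor averaging can resolve?*

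The benchmark for normal errors is the rate $(\log n)^{-s/2}$ of Fan and Truong (1993). Delaigle, Fan and Carroll (2009) developed the corresponding local polynomial estimators, and Delaigle and Meister (2007) showed how to combine observations with different error distributions. Support restrictions can improve logarithmic rates, as Meister (2007) showed for compactly supported densities. Differences between samples, panel structure and discrete instruments have been used to identify models with unknown error distributions (Carroll, Chen and Hu, 2010; Wilhelm, 2012; Evdokimov and Zeleneev, 2024). Here the error distribution is known and one wave already identifies the model, so the only issue is the rate.

We obtain two main results, both for a positive predictor and normal errors of known variance.

*When the Predictor Density Changes Across Waves*

Suppose that the log density ratios are known linear combinations of $1$, $x$ and $\log x$. Under a regularity condition on the baseline density, the minimax exponent is $s\{1-1/(4q)\}$, where $q$ counts the coefficients of $\log x$ modulo one. For generic coefficients, $q$ is the number of waves. Pooling and fixed-weight averaging cannot exceed the single-wave exponent $3s/4$. We know of no earlier result in which the number of waves enters the exponent of an errors-in-variables rate.

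*When the Predictors Are Correlated Within Clusters*

Suppose that the predictors have a known jointly lognormal distribution with identical marginals. Then any nonzero correlation moves the exponent from $3s/4$ to $s$. By comparison, the gain from using within-cluster correlation that Wang (2003) found without measurement error is in the variance constant.

The underlying idea is that of structured illumination microscopy, where known patterns carry fine detail of an object through a blurring lens (Gustafsson, 2000). In our problem the patterns are the predictor densities. A related gain occurs in multichannel deconvolution, where the blurring kernels differ between channels (De Canditiis and Pensky, 2006). Our waves all have the same blurring kernel.

Section 2 states the model. Sections 3 and 4 give the two main results, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Appendix.

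## 2 THE MODEL

There are $n$ independent and identically distributed clusters, each observed at waves $j=1,\dots,m$, with $m$ fixed. Let $\mathbf X_i=(X_{i1},\dots,X_{im})^T$ have positive components. We observe the pairs $(Y_{ij},W_{ij})$, where

$$E(Y_{ij}\mid \mathbf X_i)=\mu\{\theta(X_{ij})\},\qquad W_{ij}=X_{ij}+U_{ij}.\tag{1}$$

The $U_{ij}$ are independent Normal$(0,\sigma^2)$ variables, independent of the predictors and responses, and $\sigma>0$ is known. The link $\mu$ is known and infinitely differentiable, with $\mu'>0$. We assume $E(Y_{ij}^2\mid\mathbf X_i)\le M_1$, where $M_1>\mu(0)^2$. The dependence within clusters is otherwise unrestricted.

Fix $s>0$ and let $p$ be the largest integer less than $s$. We assume $\|\theta\|_s\le M$, where on $(0,\infty)$

$$\|\theta\|_s=\max_{l\le p}\sup_x|\theta^{(l)}(x)|+\sup_{x\ne x'}\frac{|\theta^{(p)}(x)-\theta^{(p)}(x')|}{|x-x'|^{s-p}} .$$

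The *risk* of an estimator at a fixed point $x_0>0$ is the supremum of $E|\widehat\theta-\theta(x_0)|$ over the model. All our lower bounds hold already for responses that are conditionally independent given $\mathbf X_i$ and take two values $y_0<\mu(0)<y_1$, with $y_0^2,y_1^2\le M_1$. This includes binary responses under the logit link.

The density of $X_{ij}$ follows a density ratio model (Anderson, 1979),

$$f_j(x)=r_j(x)f(x),\qquad r_j(x)=\exp(\gamma_j+\alpha_j\log x+\beta_jx),\qquad r_1\equiv1.\tag{2}$$

Any collection of gamma densities has this form. So does any collection of lognormal densities with a common variance on the log scale. Let $q$ be the number of distinct values among $\alpha_1,\dots,\alpha_m$ modulo one, and order the waves so that $\alpha_1,\dots,\alpha_q$ are distinct modulo one.

Upper bounds use the first of the following conditions, and lower bounds use the second.

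**Condition A.** On a fixed neighborhood of $x_0$, $f$ lies between two fixed positive constants.

**Condition B.** On $(0,\infty)$, $f$ is positive and has $p+1$ continuous derivatives. For some $C_1$ and all $l\le p+1$,
$$|(1/f)^{(l)}(x)|\le C_1\exp\{C_1(x^2+\log^2x)\}.$$

Condition B implies Condition A, and it holds for gamma and lognormal densities. We write $\ell=\log n$, $\eta=\mu\circ\theta$, and $\varphi$ for the density of $U_{ij}$. Positive constants $c$ and $C$ may change from line to line but do not depend on $n$. All bounds are for sufficiently large $n$. By rescaling the predictor, we take $x_0=1$.

## 3 ESTIMATION WHEN THE PREDICTOR DENSITY CHANGES ACROSS WAVES

### 3.1 Local Polynomial Estimators With Wave-Specific Kernels

For an entire function $g$ of suitable growth, put $g^*(w)=E\,g(w+\mathrm i\sigma\xi)$, where $\xi$ is standard normal. Then $E\,g^*(x+U_{ij})=g(x)$ (Stefanski, 1989). Let the integer $T$ be an inverse bandwidth, and let $\mathbf G(x)=\{1,T(x-1),\dots,T^p(x-1)^p\}^T$. Given entire kernels $K_1,\dots,K_q$, define

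$$\widehat{\mathbf B}=\frac1n\sum_{i=1}^n\sum_{j=1}^q(K_j\mathbf G\mathbf G^T)^*(W_{ij}),\qquad
\widehat{\mathbf A}=\frac1n\sum_{i=1}^n\sum_{j=1}^qY_{ij}(K_j\mathbf G)^*(W_{ij}).\tag{3}$$

Truncate the first component of $\widehat{\mathbf B}^{-1}\widehat{\mathbf A}$ to $[\mu(-M),\mu(M)]$ and apply $\mu^{-1}$. Call the result $\widehat\theta_{wk}$, and set it to zero if $\widehat{\mathbf B}$ is singular.

The variance of (3) is controlled by the growth of each $K_j$ in the complex plane. The bias is controlled by the width of the single function $\sum_jK_jf_j$. The individual kernels therefore need not be concentrated near $x_0$. It is enough that they cancel away from $x_0$.

To see the gain, suppose that $\alpha_j=(j-1)/q$. Take an even, band-limited function of $y=x^{1/(2q)}$ with a peak of width $1/T$ at $y=1$. Its power series can be grouped as $\sum_jx^{\alpha_j}E_j(x)$, where each $E_j$ is entire and grows like $\exp(CT|z|^{1/(2q)})$. Correcting such a function for normal error costs a factor $\exp\{CT^{4q/(4q-1)}\}$ in variance. This allows $T$ to be of order $\ell^{1-1/(4q)}$.

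Appendix A.2 constructs functions $E_j$ with these properties for arbitrary $\alpha_j$. We use

$$K_j(z)=E_j(z)\,e^{-\gamma_j-\beta_jz}\,\omega(z),\qquad \omega(z)=\exp\{-z^2/(4\sigma^2)\}.\tag{4}$$

These kernels do not involve $f$.

### 3.2 Asymptotic Theory for the Wave-Specific Kernel Estimator

**Theorem 1** *Assume (1), (2) and Condition A. Let $T=\lfloor c\,\ell^{1-1/(4q)}\rfloor$, with $c$ sufficiently small.*

*(1) If the $r_j$ are known, the risk of $\widehat\theta_{wk}$ is at most $C\ell^{-s\{1-1/(4q)\}}$, uniformly over $f$ and over the dependence within clusters.*

*(2) Suppose instead that we know only that $\alpha_1,\dots,\alpha_q$ are distinct modulo one. Suppose that half of the clusters yield estimates of $(\alpha_j,\beta_j,\gamma_j)$, $j\le q$, whose errors are all at most $n^{-1/4}$, except with probability $O(n^{-1/2})$. Then the same bound holds when these estimates are used in (4) and the other half of the clusters is used in (3).*

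The proof is in Appendix A.3. The next result, proved in Appendix A.5, shows that the rate is the best possible.

**Theorem 2** *Assume (1), (2) and Condition B. Every estimator has risk at least $c\,\ell^{-s\{1-1/(4q)\}}$. This holds already when $f_1,\dots,f_m$ are known and the waves are independent.*

Thus the minimax rate is $\ell^{-s\{1-1/(4q)\}}$. The estimator $\widehat\theta_{wk}$ uses working independence, so its gain comes entirely from the wave labels.

For one wave the exponent is $3s/4$. This does not contradict Fan and Truong (1993), whose model allows predictors on the whole line. The step from $1/2$ to $3/4$ is due to positivity, and every further step is due to the additional waves.

### 3.3 Asymptotic Theory for Pooled and Weighted Average Estimators

Lin and Carroll applied SIMEX (Cook and Stefanski, 1994) before averaging or after pooling. The following bounds apply however the measurement error is corrected.

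**Theorem 3** *Assume (1), (2) and Condition B, with the $f_j$ known. Each of the following estimators has risk at least $c\,\ell^{-3s/4}$.*

*(1) Any symmetric function of the $nm$ pairs $(Y_{ij},W_{ij})$. This holds already when the waves are independent.*

*(2) Any $\sum_jw_j\widehat\theta_j$, where $\widehat\theta_j$ uses only wave $j$, the weights $w_j$ are nonrandom, and the $w_j$ and $\widehat\theta_j$ are bounded uniformly in $n$. This holds for every joint distribution of $\mathbf X_i$ with the given marginals.*

The proof is in Appendix A.6. Part (1) covers the pooled estimator with a common scale parameter. In part (2), the wave-specific estimators may be nonlinear, and they may be designed so that their biases partly cancel.

By Theorem 1 with $m=1$, the rate $\ell^{-3s/4}$ is attained by discarding all waves but one. In terms of rate, then, neither pooling nor averaging gains anything from the other waves. Both are suboptimal whenever $q\ge2$.

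## 4 ESTIMATION WHEN THE PREDICTORS ARE CORRELATED WITHIN CLUSTERS

If all the $f_j$ are equal, then $q=1$. However, weighting an observation by a function of another member of its cluster changes its effective predictor density. For lognormal predictors with correlation $\rho$ on the log scale, $E(X_{i2}^\lambda\mid X_{i1}=x)$ is proportional to $x^{\rho\lambda}$. One other cluster member therefore supplies as many artificial waves of the form (2) as we wish.

**Theorem 4** *Assume (1). Let $(\log X_{i1},\dots,\log X_{im})$ have a known nonsingular normal distribution with a common mean and a common variance. Let $R_n$ be the minimax risk.*

*(1) If all correlations are zero, $R_n$ is of exact order $\ell^{-3s/4}$.*

*(2) If some correlation is nonzero, then $c\,\ell^{-s}\le R_n\le C_\epsilon\,\ell^{-s(1-\epsilon)}$ for every $\epsilon>0$.*

*(3) In both cases, the weighted averages of Theorem 3(2) have risk at least $c\,\ell^{-3s/4}$.*

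The proof is in Appendix A.7. The gain in part (2) needs no correlation among the measurement errors, and no conditional correlation among the responses.

## 5 EXAMPLES

Let each wave have a gamma density with unknown shape and scale, and suppose that no two shapes differ by an integer. Then $q=m$. The parameters are smooth functions of $E(X_{ij})=E(W_{ij})$ and $\mathrm{var}(X_{ij})=\mathrm{var}(W_{ij})-\sigma^2$. By Chebyshev's inequality, their moment estimators meet the requirement of Theorem 1(2). Table 1 gives the resulting exponents.

**Table 1** Best exponent $e$ in the rate $(\log n)^{-es}$ for gamma waves

| Number of waves | 1 | 2 | 3 | 6 |
|---|---|---|---|---|
| Pooling or fixed-weight averaging | 3/4 | 3/4 | 3/4 | 3/4 |
| Wave-specific kernels (minimax) | 3/4 | 7/8 | 11/12 | 23/24 |

With two waves, pooling needs at least $\exp\{c(\log n)^{7/6}\}$ clusters to match the risk that $\widehat\theta_{wk}$ attains with $n$ clusters. This exceeds every power of $n$.

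The value of $q$ can be smaller than $m$. For chi-squared waves, $q=2$ if both odd and even degrees of freedom occur, and $q=1$ otherwise. For lognormal waves with log-scale means $\upsilon_j$ and common log-scale variance $\tau^2$, $q$ is the number of values of $\upsilon_j/\tau^2$ modulo one.

## 6 DISCUSSION

Without measurement error, the wave label says nothing about the conditional mean of the response beyond what the predictor says. With measurement error, the label can change the minimax exponent. The choice between pooling and averaging is then a choice between two methods with suboptimal rates.

The gain depends on the design. If $\mathbf X_i$ is nonsingular multivariate normal on $\mathbb R^m$, no estimator improves on $\ell^{-s/2}$. This follows from the lower bound argument of Appendix A.7 with $\delta(x)=\cos Tx$, because multiplying a normal density by $\cos Tx$ and convolving with $\varphi$ gives $L_1$ norm at most $e^{-cT^2}$.

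Our results concern rates, and we make no claim about moderate samples. The estimator relies on cancellation between large terms, and our proof needs the density ratios to polynomial accuracy in $n$. Its constants are not uniform as two of the $\alpha_j$ approach an integer difference. Theorem 3(2) does not cover weights computed from all the waves, and Theorem 4(2) determines the exponent but not the slowly varying factor. It would be useful to know which pairs of densities outside model (2) give a gain.

## Appendix A THEORY FOR COMBINING WAVES

Throughout, $d=2q$, $N=T^{4q/(4q-1)}$, and $T$ is a sufficiently large integer. Constants do not depend on $T$.

### A.1 An Operator That Changes Exponents

Both the upper and the lower bound are reduced to equally spaced exponents by one operator. It is of the multiple Erdélyi–Kober type studied by Kiryakova (1994). We prove the bounds that we need.

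For $a=(a_1,\dots,a_q)$ with positive entries, let $\Lambda_a=\{a_j+k:\ j\le q,\ k=0,1,\dots\}$. Let $\mathcal E_a$ be the set of functions $H(x)=\sum_{\lambda\in\Lambda_a}h_\lambda x^\lambda$ on $(0,\infty)$ for which $[H]_r=\sum|h_\lambda|r^\lambda$ is finite for every $r>0$. The coefficients of such an expansion on any interval $(0,r)$ are unique.

**Lemma 1** *Let $a$ and $b$ have positive entries, with $\sum a_j=\sum b_j$ and with the $a_j$ distinct modulo one. There is a real function $Q$ on $(0,1)$ with $|Q(t)|\le Ct^{\min a_j}$ such that the operator*
$$\mathcal RH(x)=H(x)+\int_0^1H(x/t)\,Q(t)\,\frac{dt}t$$
*maps bounded functions in $\mathcal E_b$ into $\mathcal E_a$, and*
$$[\mathcal RH]_r\le C\Big\{[H]_{2r}+\sup_{v\ge2r}|H(v)|\Big\}.\tag{A.1}$$
*The constants are locally uniform in $(a,b)$. If $a=b$, then $Q=0$.*

*Proof.* Let $R(z)=\prod_j\Gamma(a_j+z)/\Gamma(b_j+z)$. Its poles are simple and lie in $-\Lambda_a$. Write $c_\nu$ for its residue at $-\nu$.

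By Stirling's formula, $R_1(z)=R(z)-1-c_*/(z+a_1)$ is $O(|z|^{-2})$ in $|\arg z|\le3\pi/4$, for some real $c_*$. The reflection formula gives
$$R(z)=\prod_j\frac{\sin\pi(b_j+z)}{\sin\pi(a_j+z)}\ \prod_j\frac{\Gamma(1-b_j-z)}{\Gamma(1-a_j-z)},$$
and the second product tends to one as $z\to\infty$ in the left half-plane. Choose $\epsilon>0$ so that the points of $\Lambda_a$ are at least $3\epsilon$ apart. Then $R$ is bounded outside the open discs of radius $\epsilon$ about the points of $-\Lambda_a$. In particular, the $c_\nu$ are bounded.

Consider $(2\pi\mathrm i)^{-1}\int R_1(z)t^{-z}dz$ along the imaginary axis. It is bounded in $t>0$. Moving the contour to the right shows that it vanishes for $t>1$. For $t<1$, move the contour to lines $\mathrm{Re}\,z=-L$ that avoid the discs. The integral over such a line is $O(Lt^L)$, so the original integral equals $\sum_\nu c_\nu t^\nu-c_*t^{a_1}$.

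Hence $Q(t)=\sum_\nu c_\nu t^\nu$ is bounded on $(0,1)$, and it is $O(t^{\min a_j})$. Mellin inversion gives $R(z)=1+\int_0^1t^{z-1}Q(t)dt$ for $\mathrm{Re}\,z\ge0$. By analytic continuation in $z$, for $0<u<1$,
$$1+\int_u^1t^{z-1}Q(t)\,dt=R(z)-\sum_\nu\frac{c_\nu u^{\nu+z}}{\nu+z}.$$

Let $\lambda\in\Lambda_b$. Then $1/\prod_j\Gamma(b_j+z)$ vanishes at $z=-\lambda$. So either $\lambda\notin\Lambda_a$ and $R(-\lambda)=0$, or $\lambda\in\Lambda_a$ and $c_\lambda=0$. In both cases,
$$u^\lambda\Big\{1+\int_u^1t^{-\lambda-1}Q(t)\,dt\Big\}=\sum_{\nu\in\Lambda_a}c_{\lambda\nu}u^\nu,\qquad c_{\lambda\nu}=\mathop{\mathrm{Res}}_{z=-\nu}\frac{R(z)}{z+\lambda}.$$
One of the two circles about $-\nu$ with radii $\epsilon$ and $2\epsilon$ stays at distance at least $\epsilon/2$ from $-\lambda$. Integrating over that circle gives $|c_{\lambda\nu}|\le C$.

For $x<r$, split the integral defining $\mathcal RH$ at $t=x/r$. This gives
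$$\mathcal RH(x)=\sum_{\nu\in\Lambda_a}\Big(\frac xr\Big)^\nu\Big\{\sum_\lambda c_{\lambda\nu}h_\lambda r^\lambda+c_\nu\int_r^\infty H(v)\Big(\frac rv\Big)^\nu\frac{dv}v\Big\}.$$
The term in braces is at most $C\{[H]_r+\sup_{v\ge r}|H(v)|\}$ in absolute value. Replacing $r$ by $2r$ and summing over $\nu$ gives (A.1). All these estimates are locally uniform in $(a,b)$. ∎

### A.2 Construction of the Kernels

Fix an even Schwartz function $S\ge0$ with $S(0)=1$ whose Fourier transform is supported in $[-1,1]$. Define
$$F(y)=\big[S\{T(y-1)\}+S\{T(y+1)\}\big]\sin^{dT}(\pi y/2).$$
This function is even and entire, and it vanishes to order at least $dT$ at zero. Its Fourier transform is supported in $|\xi|\le(1+\pi q)T$, and $|F(z)|\le Ce^{CT|z|}$.

**Lemma 2** *Let $\alpha_1,\dots,\alpha_q$ be distinct modulo one. There are entire functions $E_j$, real on the real axis, and a function $k_0\ge0$ with the following properties.*

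*(i) The function $\kappa(x)=\sum_{j\le q}x^{\alpha_j}E_j(x)$ satisfies, for every $J$ and all $x>0$,*
$$|\kappa(x)-Tk_0(x)|+k_0(x)\le C_J(1+T|x-1|)^{-J}.$$

*(ii) As $T\to\infty$, $k_0(1+v/T)\to S(v/d)$ uniformly for bounded $v$.*

*(iii) For integers $|k|\le T/2$, the function $z^kE_j(z)$ is entire and has modulus at most $\exp\{CT(1+|z|^{1/d})\}$.*

*These statements are locally uniform in $(\alpha_1,\dots,\alpha_q)$.*

*Proof.* Choose an integer $n_0\ge0$ such that all $a_j=\alpha_j+n_0$ are at least 2. Let $b_j=b_0+(j-1)/q$, with $b_0$ chosen so that $\sum b_j=\sum a_j$. Then $b_0>1$. Put
$$k_0(x)=x^{b_0}F(x^{1/d}),\qquad H(x)=x^{-T}k_0(x).$$

Since $F$ is even and vanishes to order $dT$ at zero, $H\in\mathcal E_b$. For $r\ge1$, Cauchy's estimate for $F$ on $|z|=2r^{1/d}$ gives $[H]_r\le C\exp(CTr^{1/d})$. Also $|H|\le C$ on $[1,\infty)$. By Lemma 1, $\mathcal RH=\sum_{\nu\in\Lambda_a}\tilde h_\nu x^\nu$, with $[\mathcal RH]_r\le C\exp(CTr^{1/d})$ for $r\ge1$. Define
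$$E_j(z)=Tz^{T+n_0}\sum_{k\ge0}\tilde h_{a_j+k}z^k.$$
Part (iii) follows for $|z|\ge1$ from $r\le\exp(dr^{1/d})$, and for $|z|\le1$ from the maximum principle.

Part (ii) holds because $\sin^{dT}(\pi y/2)\to1$ when $y=1+O(1/T)$.

For part (i), note that $|x^{1/d}-1|\ge c|x-1|$ for $x\le2$, and $|x^{1/d}-1|\ge cx^{1/d}$ for $x\ge2$. The rapid decay of $S$ then gives the bound on $k_0$. Next, $\kappa=Tx^T\mathcal RH$, so
$$\kappa(x)-Tk_0(x)=T\int_0^1k_0(x/t)\,t^{T-1}Q(t)\,dt.$$
For $t\le1$ we have $1+T|x-1|\le(1+T|x/t-1|)\{1+T(1-t)\}$. Since $T\int_0^1\{1+T(1-t)\}^Jt^{T-1}dt\le C_J$, the bound on $\kappa-Tk_0$ follows. ∎

### A.3 Proof of Theorem 1

Define
$$\mathbf B=\int\kappa\,\omega f\,\mathbf G\mathbf G^Tdx,\qquad \mathbf A=\int\kappa\,\omega f\,\eta\,\mathbf G\,dx.$$
By Condition A, $\int(1+T|x-1|)^{-2}f(x)dx\le C/T$. Lemma 2(i) therefore shows that $\mathbf B$ is bounded and equals $\int Tk_0\omega f\mathbf G\mathbf G^Tdx+O(1/T)$. Restrict this last integral to $|x-1|\le c/T$ and use Lemma 2(ii). It follows that the smallest eigenvalue of $\mathbf B$ is bounded away from zero.

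Let $\boldsymbol\vartheta$ have components $\eta^{(l)}(1)T^{-l}/l!$, $l=0,\dots,p$. Then $|\eta(x)-\mathbf G(x)^T\boldsymbol\vartheta|\le C|x-1|^s$, and Lemma 2(i) gives $\mathbf A=\mathbf B\boldsymbol\vartheta+O(T^{-s})$. Together with Chebyshev's inequality and the truncation, this proves the following statement.

(∗) *Suppose that $T\le\ell$, and that the entries of $\widehat{\mathbf A}-\mathbf A$ and $\widehat{\mathbf B}-\mathbf B$ have mean squares $O(n^{-c'})$ for some $c'>0$. Then the risk is $O(T^{-s})$.*

*Part (1).* Let $g(z)=K_j(z)\{T(z-1)\}^l$, with $l\le2p$. Young's inequality gives $CT|z|^{1/d}\le|z|^2/(16\sigma^2)+C'N$. By Lemma 2(iii),
$$|g(x+\mathrm iy)|\le\exp\{CN-x^2/(8\sigma^2)+3y^2/(8\sigma^2)\}.\tag{A.2}$$
Hence $|g^*|\le e^{CN}E\exp(3\xi^2/8)=2e^{CN}$.

The variable $U_{ij}+\mathrm i\sigma\xi$ is rotation invariant, so the mean value property gives $Eg^*(x+U_{ij})=g(x)$. By (2) and (4), $\sum_jK_jf_j=\kappa\omega f$. Thus $\widehat{\mathbf A}$ and $\widehat{\mathbf B}$ are unbiased for $\mathbf A$ and $\mathbf B$. They are averages over independent clusters, so their entries have variance at most $Ce^{CN}/n$. For small $c$ in the definition of $T$, this is $O(n^{-1/2})$, and (∗) applies.

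*Part (2).* Condition on the first half of the clusters, and on the event that the estimation errors are at most $n^{-1/4}$. Its complement contributes $O(n^{-1/2})$ to the risk. Lemma 2 holds uniformly on this event. With $\kappa$ constructed from the estimates, we have $\sum_j\widehat K_j\widehat r_jf=\kappa\omega f$. Moreover,
$$|r_j(x)-\widehat r_j(x)|\le Cn^{-1/4}e^x(x+x^{-1})\,r_j(x).$$
Lemma 2(iii) with $k=\pm1$ shows that $|\widehat K_j|\,|\mathbf G|^2e^x(x+x^{-1})\le e^{CN}$ for $x>0$. The biases of $\widehat{\mathbf A}$ and $\widehat{\mathbf B}$ are therefore $O(n^{-1/4}e^{CN})$. The variances are as before, and (∗) applies for small $c$. ∎

### A.4 A Perturbation That No Wave Detects

**Lemma 3** *Assume (2) and Condition B. There is a function $\delta$ on $(0,\infty)$, depending on $T$, with the following properties.*

*(i) $\delta(1)\ge c$.*

*(ii) For $l\le p+1$ and every $J$, $|\delta^{(l)}(x)|\le C_JT^l\exp\{-J(x+|\log x|)\}$. If $q=1$, this bound holds with the additional factor $(1+T|x-1|)^{-J}$.*

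*(iii) For every $j\le m$ and every fixed polynomial $P$, $\|(\delta f_jP)*\varphi\|_1\le Ce^{-cN}$.*

*Proof.* We now use Lemma 1 in the opposite direction. Let $b_1,\dots,b_q$ be the smallest members of the $q$ classes of the $\alpha_j$ modulo one, each increased by a common $\alpha_0$ chosen so that all $b_k\ge2$. Then $\alpha_0+\alpha_j\in\Lambda_b$ for every $j\le m$. Let $a_k=a_0+(k-1)/q$, with $\sum a_k=\sum b_k$, so that $a_0>1$. Define
$$\Psi(y)=F(y)\cos(2\pi qTy),\qquad k_1(x)=x^{1/d-a_0}\Psi(x^{1/d}),$$
$$\chi(x)=k_1(x)+\int_0^1k_1(xt)Q(t)\frac{dt}t,\qquad \psi(x)=\chi(x)\,x^{\alpha_0-1}e^{-Dx^2},$$
where $D=2C_1+1$. Finally, put $\delta=\zeta\psi/f$. Here $\zeta$ is a smooth cutoff that equals zero for $x\le e^{-\sqrt T}$ and one for $x\ge2e^{-\sqrt T}$, with $|\zeta^{(l)}(x)|\le Cx^{-l}$.

*Parts (i) and (ii).* For $y>0$,
$$|\Psi^{(l)}(y)|\le C_JT^l(1+T|y-1|)^{-J}\min(1,2y)^{dT-l}.$$
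Let $x_1=2^{-4d}$. For $x\le x_1$ we have $2x^{1/d}\le x^{3/(4d)}$, which absorbs the negative powers of $x$ arising from the chain rule. Hence
$$|k_1^{(l)}(x)|\le C_JT^l(1+T|x-1|)^{-J}\min(1,x/x_1)^{T/2}.\tag{A.3}$$
Since $Q(t)/t$ is bounded, $\chi$ satisfies (A.3) with $J=0$. If $q=1$, then $\chi=k_1$. Also $\chi(1)=k_1(1)+O(1/T)$ and $k_1(1)\ge1$, which gives (i).

On $[x_1^2,\infty)$, part (ii) follows from Condition B and the factor $e^{-Dx^2}$. On $[e^{-\sqrt T},x_1^2]$, it follows from the inequalities $(x/x_1)^{T/2}\le x^{T/4}$ and $\exp(C_1\log^2x)\le x^{-C_1\sqrt T}$. Below $e^{-\sqrt T}$, $\delta$ vanishes.

*Part (iii).* Removing the cutoff changes the norm by at most
$$\int_0^{2e^{-\sqrt T}}|\psi r_jP|\,dx\le C\exp(-cT^{3/2}).$$
This is negligible because $N\le T^{4/3}$. It remains to bound $(\psi r_jP)*\varphi$.

Fix $w$ and put $H(x)=x^{\alpha_0}r_j(x)P(x)e^{-Dx^2}\varphi(w-x)$. Then $H\in\mathcal E_b$. With constants free of $w$, for $r\ge1$ and $x>0$,
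$$[H]_r\le Ce^{-cw^2}e^{Cr^2},\qquad |H(x)|\le Ce^{-cw^2}e^{-cx^2}.$$
By Lemma 1, $\mathcal RH$ satisfies bounds of the same form. The exponents in $\Lambda_a$ are equally spaced, so $\mathcal RH(x)=x^{a_0}\Phi(x^{1/d})$ for an even entire function $\Phi$ that is real on the real axis. For complex $z$ and real $y$,
$$|\Phi(z)|\le Ce^{-cw^2}\exp(C|z|^{4q}),\qquad|\Phi(y)|\le Ce^{-cw^2}\exp(-cy^{4q}).\tag{A.4}$$
Fubini's theorem and the substitution $x=y^d$ give
$$\{(\psi r_jP)*\varphi\}(w)=\int_0^\infty\chi H\,\frac{dx}x=\int_0^\infty k_1\,\mathcal RH\,\frac{dx}x=q\int_{-\infty}^\infty\Psi\Phi\,dy.\tag{A.5}$$

We bound the Fourier transform $\widehat\Phi$ by the argument of Gel'fand and Shilov (1968). Apply the Phragmén–Lindelöf theorem to $\Phi(z)\exp\{(c+\mathrm iC)z^{4q}\}$ in the sector $0\le\arg z\le\pi/(8q)$, with $c$ and $C$ taken from the exponents in (A.4). This function has order at most $4q$, and it is at most $Ce^{-cw^2}$ on both edges. The same bound therefore holds inside the sector.

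By symmetry, $|\Phi(z)|\le Ce^{-cw^2}\exp(-c|z|^{4q}/2)$ in narrow sectors about the real axis. Outside those sectors, $|z|\le C|\mathrm{Im}\,z|$. Consequently,
$$|\Phi(y+\mathrm iv)|\le Ce^{-cw^2}\exp(-c'y^{4q}+C'v^{4q}).$$
Shifting the contour of integration and optimizing over $v$ yields
$$|\widehat\Phi(\xi)|\le Ce^{-cw^2}\exp\{-c|\xi|^{4q/(4q-1)}\}.$$

The Fourier transform of $\Psi$ vanishes for $|\xi|<(\pi q-1)T$, and hence for $|\xi|\le T$. Also $\|\Psi\|_2\le C$. By Parseval's identity, (A.5) is at most $Ce^{-cw^2}e^{-cN}$ in absolute value. Integrating over $w$ proves (iii). ∎

### A.5 Proof of Theorem 2

We record three facts that are used in all the lower bounds.

First, if $|g^{(l)}|\le CT^{l-s}$ for $l\le p+1$, then $\|g\|_s\le3C$. For the Hölder term, use the bound on $g^{(p+1)}$ when $|x-x'|\le1/T$, and the bound on $g^{(p)}$ otherwise.

Second, if $\|\eta-\mu(0)\|_s$ is below a small constant, then $y_0<\eta<y_1$ and $\|\mu^{-1}\circ\eta\|_s\le M$. We call such an $\eta$ *admissible*.

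Third, for responses in $\{y_0,y_1\}$ the law of $(Y_{ij},W_{ij})$ is affine in $\eta$. Adding $g$ to $\eta$ changes this law by $\|(gf_j)*\varphi\|_1/(y_1-y_0)$ in total variation.

Now let $\Delta=c_1T^{-s}\delta$, with $c_1$ small and $T=\lceil C\ell^{1-1/(4q)}\rceil$. Both $\eta\equiv\mu(0)$ and $\eta=\mu(0)+\Delta$ are admissible, and their values of $\theta(1)$ differ by at least $cT^{-s}$. Take the waves to be independent. By Lemma 3(iii), the two laws of the full data are within $Cnm\,e^{-cN}$ in total variation. This tends to zero when the constant in $T$ is large. Le Cam's two-point bound completes the proof. ∎

### A.6 Proof of Theorem 3

In both parts, $T=\lceil C\ell^{3/4}\rceil$ with $C$ large, and Lemma 3 is applied to a single density.

*Part (1).* The case $m=1$ is Theorem 2, so let $m\ge2$. The mixture $\bar f=m^{-1}\sum_jf_j$ satisfies Condition B. Construct $\Delta$ from $\bar f$, and compare $\eta\equiv\mu(0)$ with $\eta=\mu(0)+\Delta$.

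Let $L$ be uniform on $\{1,\dots,m\}$. Given $L$, let $V$ have the law of $(Y,W)$ in wave $L$ under the first hypothesis. Define $(L',V')$ in the same way under the second. The laws of these pairs differ by $O(T^{-s})$ in total variation. By Lemma 3(iii), the laws of $V$ and $V'$ differ by $O(n^{-m-1})$.

Under both hypotheses, the density of $(Y,W)$ in every wave is bounded below on $\{y_0\}\times[0,1]$. So with a fixed probability $\pi_0>0$ we may make a *common draw*, in which $V=V'$ and $L=L'$ is uniform and independent of $V$. Otherwise, we draw from the remaining parts of the two laws, coupling first $(V,V')$ and then $(L,L')$ maximally. This gives
$$\Pr(V\ne V')=O(n^{-m-1}),\qquad\Pr(L\ne L')=O(T^{-s}).$$

Take $nm$ independent copies. Let $\mathcal V$ and $\mathcal V'$ be the two unordered samples, and let $\mathbf N$ and $\mathbf N'$ be the vectors of label counts. The difference $\mathbf N-\mathbf N'$ is a sum of independent bounded vectors with mean zero, each nonzero with probability $O(T^{-s})$. Hence $E|\mathbf N-\mathbf N'|\le C(nT^{-s})^{1/2}$.

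Condition on everything except the labels of the common draws. The number $k$ of common draws exceeds $\pi_0n/2$, except with probability $O(e^{-cn})$. Their label counts are multinomial with equal cell probabilities. The characteristic function of these counts is at most $e^{-ck|\xi|^2}$ on $[-\pi,\pi]^{m-1}$. By Fourier inversion, their probability function is Lipschitz with constant $Ck^{-m/2}$. Writing $\mathbf n=(n,\dots,n)$, we obtain for every event $\mathcal A$
$$\big|\Pr(\mathcal V\in\mathcal A,\mathbf N=\mathbf n)-\Pr(\mathcal V'\in\mathcal A,\mathbf N'=\mathbf n)\big|\le Cn^{-m/2}(nT^{-s})^{1/2}+Cn^{-m}.$$

Divide by $\Pr(\mathbf N=\mathbf n)=\Pr(\mathbf N'=\mathbf n)$, which has exact order $n^{-(m-1)/2}$. The resulting conditional laws are those of the unlabeled pooled sample from independent waves. Their total variation distance thus tends to zero, and the two-point bound applies.

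*Part (2).* Construct $\Delta$ from $f$. Let $k=p+2$, so that $k>s$, and let $P_j$ be the Taylor polynomial of $r_j$ at 1 of degree $k$. Put $\epsilon_j=\Delta\,(P_j/r_j-1)$. For $l\le p+1$,
$$|(P_j/r_j-1)^{(l)}(x)|\le C|x-1|^{k+1-l}\exp\{C(x+|\log x|)\}.$$
Lemma 3(ii) with $q=1$ then gives $\|\epsilon_j\|_s\le CT^{-k-1}$. Also $\epsilon_j(1)=0$.

We have $(\Delta+\epsilon_j)f_j=\Delta fP_j$. By Lemma 3(iii), adding $\Delta+\epsilon_j$ to $\eta$ changes the law of all the data from wave $j$ by $O(1/n)$ in total variation.

Let $t_1,\dots,t_m$ be independent and uniform on $[0,T^k]$, and put $\eta_t=\mu(0)+\sum_jt_j\epsilon_j$. The functions $\eta_t$, $\eta_t+\Delta$ and $\eta_t-\epsilon_j$ are all admissible. Let $h_j(\eta)=E_\eta\widehat\theta_j$, which is bounded. Then
$$E_t\,h_j(\eta_t+\Delta)=E_t\,h_j(\eta_t-\epsilon_j)+O(1/n)=E_t\,h_j(\eta_t)+O(T^{-k}).$$
The last step holds because replacing $t_j$ by $t_j-1$ changes its law by $T^{-k}$ in total variation.

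The mean of $\sum_jw_j\widehat\theta_j$, averaged over $t$, is therefore the same under $\eta_t$ and $\eta_t+\Delta$ up to $o(T^{-s})$. The target $\theta(1)$ equals zero under every $\eta_t$, and equals one fixed number of size at least $cT^{-s}$ under every $\eta_t+\Delta$. So the bias is at least $cT^{-s}$ in absolute value at some admissible $\eta$. The argument uses only the laws of the individual waves. ∎

### A.7 Proof of Theorem 4

Parts (1) and (3) follow from Theorems 1–3 with $q=1$. We prove part (2).

*Upper bound.* Let the log predictors have mean $\upsilon$ and variance $\tau^2$, and suppose that the first two have correlation $\rho\ne0$. Then
$$E(X_{i2}^\lambda\mid X_{i1}=x)=m_\lambda x^{\rho\lambda},\qquad m_\lambda=\exp\{\lambda(1-\rho)\upsilon+\lambda^2\tau^2(1-\rho^2)/2\}.$$
Fix any integer $q\ge1$. For $k=1,\dots,q$, choose $\lambda_k=\{\ell/(8\tau^2)\}^{1/2}+O(1)$ such that $n_k=\rho\lambda_k-k/q$ is an integer. Then $m_{\lambda_k}=n^{(1-\rho^2)/16+o(1)}$.

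We first find an almost unbiased estimate of $X_{i2}^\lambda$ for each $\lambda=\lambda_k$. Let $g(w)=\max(w,0)^\lambda$, and let $L$ be the integer with $1\le\lambda-2L<3$. Define
$$g_v(w)=\sum_{l<L}\frac{(-v/2)^l}{l!}g^{(2l)}(w).$$
By the heat equation, the derivative in $v$ telescopes:
$$\frac{\partial}{\partial v}E\,g_v(x+\sqrt v\,\xi)=\frac{(-v/2)^{L-1}}{2(L-1)!}\,E\,g^{(2L)}(x+\sqrt v\,\xi).$$
For $l\le2L$ we have $|g^{(l)}(w)|\le\lambda^\lambda(1+|w|)^{\lambda-l}$, and $\lambda^\lambda=n^{o(1)}$. Integrating over $0\le v\le\sigma^2$ gives, for $x>0$,
$$|E\,g_{\sigma^2}(x+U_{i2})-x^\lambda|\le n^{o(1)}(1+x^3).$$
Also,
$$E\,g_{\sigma^2}(W_{i2})^2\le n^{o(1)}E(1+|W_{i2}|)^{2\lambda}\le n^{o(1)}e^{2\lambda^2\tau^2}=n^{1/4+o(1)}.$$

Put $Z_{ik}=g_{\sigma^2}(W_{i2})/m_{\lambda_k}$, with $g$ formed from $\lambda_k$. Apply Lemma 2 with $\alpha_k=k/q$ and $T=\lfloor c\,\ell^{1-1/(4q)}\rfloor$, and let $K_k(z)=z^{-n_k}E_k(z)\omega(z)$. Since $|n_k|=O(\ell^{1/2})\le T/2$, these kernels are entire and satisfy (A.2). Replace (3) by
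$$\widehat{\mathbf B}=\frac1n\sum_{i,k}Z_{ik}(K_k\mathbf G\mathbf G^T)^*(W_{i1}),\qquad\widehat{\mathbf A}=\frac1n\sum_{i,k}Z_{ik}Y_{i1}(K_k\mathbf G)^*(W_{i1}).$$

We have $\sum_kx^{\rho\lambda_k}K_k(x)=\kappa(x)\omega(x)$. By (1) and the independence of $U_{i1}$ and $U_{i2}$, the entries of these statistics have bias at most $n^{-(1-\rho^2)/16+o(1)}e^{CN}$ for $\mathbf B$ and $\mathbf A$. Their variances are at most $n^{-3/4+o(1)}e^{CN}$. For small $c$, statement (∗) gives risk $O(\ell^{-s\{1-1/(4q)\}})$. Since $q$ is arbitrary, the upper bound follows.

*Lower bound.* Let $\delta(x)=\exp(-x^2-\log^2x)\cos(T\log x)$. Then $\delta(1)=e^{-1}$ and $|\delta^{(l)}|\le CT^l$, so $\mu(0)+c_1T^{-s}\delta$ is admissible for small $c_1$.

Given the other predictors in its cluster, $\log X_{ij}$ has a normal density $g_j$ with a fixed positive variance. The convolution of $\varphi$ with $\delta$ times the conditional density of $X_{ij}$ is the real part of
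$$I(w)=\int\exp(\mathrm iTv-v^2-e^{2v})\,g_j(v)\,\varphi(w-e^v)\,dv.$$
Choose $\epsilon\in(0,\pi/4)$ with $\cos2\epsilon>\sin^2\epsilon/(2\sigma^2)$, and move the contour to $\mathrm{Im}\,v=\epsilon$. At the point $v+\mathrm i\epsilon$, the integrand has modulus at most $Ce^{-\epsilon T}g_j(v)\varphi(w-e^v\cos\epsilon)$. Hence $\|I\|_1\le Ce^{-\epsilon T}$, uniformly in the conditional mean.

Take conditionally independent two-valued responses. Change the response mean from $\mu(0)$ to $\mu(0)+c_1T^{-s}\delta$ one wave at a time, conditioning at each step on the other predictors. Each step changes the law of a cluster by at most $Ce^{-\epsilon T}$ in total variation. With $T=\lceil2\ell/\epsilon\rceil$, the two laws of the full data are within $O(1/n)$. The two-point bound gives $R_n\ge c\,\ell^{-s}$. ∎
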